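# The Cost of Decomposing GR(1) Games Beyond Singleton Liveness Guarantees

Claude

*Autonomous unpublished manuscript*

*Abstract*— Dathathri and Murray split a GR(1) game whose $n$ liveness guarantees are singletons into $n+1$ independent reachability games. We determine how far this extends when the smallest guarantee holds in $k$ states. We consider decompositions that are chosen without knowledge of the transition rules and that recover the winning set from the winning sets of the subgames. Each subgame may have its own assumptions, target and constraints on the system, and a system-controlled auxiliary variable with $M$ values. We give upper and lower bounds on the worst-case number of subgames that match, for all $n$, $k$ and $M$, up to a constant factor in $M$. One subgame suffices for $M=(k+1)(n+1)$. The number is exponential in $k$ as soon as $M\le nk/8$, and it is $\Theta(n2^k/M)$ for $2\le M\le n/k$. With $z=\sqrt{2kM/n}$, it is $2^ke^{-(1+o(1))z}$ whenever $\log k\ll z\ll\min(k,M)$. If only one guarantee is a singleton, $n+1$ subgames suffice with one auxiliary bit, while without it the number is unbounded even for $n=2$.

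## I. INTRODUCTION

Controllers for robots that share a workspace with uncontrolled agents are often synthesized from temporal logic. The Generalized Reactivity(1), or GR(1), fragment [2] is a common choice. It asks the system to visit each of $n$ sets of states infinitely often, provided that the environment meets its own liveness assumptions. The guarantees are coupled, because a visit to one of them is useful only if the others can still be served afterwards. This coupling is an obstacle to dividing the work among processors.

Dathathri and Murray [1] showed that the coupling disappears when every guarantee is a single state. The game then splits into $n+1$ independent reachability games. Many tasks narrowly miss this condition. A robot may have to return to one of $k$ docking configurations, for example, while patrolling regions of any size. The authors of [1] expect that one singleton guarantee is not enough for a full decomposition. They ask for decompositions in more general settings, and for ways of making guarantees into singletons.

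Small target sets have been exploited elsewhere. In [6], generalized reachability games with singleton targets are solved by comparing attractors. In [3], generalized Büchi games with a target of $k$ states are solved by $O(nk)$ attractor computations, which depend on one another. That paper also gives conditional lower bounds on running time. In [4] and [5], lower bounds are proved for adaptive symbolic and black-box algorithms. In [7], a parity game is reduced to one safety game by adding counters, and in [8] the size of the automaton in such reductions is bounded from below. These results do not say what can be gained by using many independent games.

Our main contribution is the trade-off between the number of independent reachability games and their size, in the model of Section II-C. For singletons, a reduction in size is paid for by a proportional number of games. For guarantees with $k$ states, going from one game of size about $nk$ to games of size $nk/8$ already takes exponentially many games. The lower bound is matched by a new decomposition built from two covering codes [9], [10]. The idea of searching locally from every word of a covering code is taken from satisfiability algorithms [11].

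## II. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and identify Boolean formulas with sets of states.

### A. Game Structures

The state space is a finite set $\Sigma=I\times O$ of input-output pairs. An *arena* on $\Sigma$ is a pair of transition rules $\rho^{\rm env},\rho^{\rm sys}$. In each step the environment picks an input allowed by $\rho^{\rm env}$, the system picks an output allowed by $\rho^{\rm sys}$, and the pair becomes the next state. A player who cannot move loses, except that a reachability game is won by the system once its target is visited. By $\mathrm{Pre}(Z)$ we denote the set of states from which the system can force the next state into $Z$.

### B. Generalized Reactivity(1)

A *specification* is a condition
$$\varphi=\bigwedge_{i=1}^m\Box\Diamond A_i\to\bigwedge_{j=1}^n\Box\Diamond G_j,\qquad A_i,G_j\subseteq\Sigma .$$
For a given arena, let $W$ be its winning set. Let $R(T)$ be the winning set of the reachability condition $\bigwedge_i\Box\Diamond A_i\to\Diamond T$. The map $R$ is monotone, $T\subseteq R(T)=R(R(T))$, and $\mathrm{Pre}(R(T))\subseteq R(T)$. Put
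$$H_D(Z)=R(D\cap\mathrm{Pre}(Z)),\qquad H_j=H_{G_j}.$$
We use two standard facts (see [2]).

- **(F1)** If $Z=R(Z)$, then $H_D(Z)\subseteq R(D\cap Z)\subseteq Z$.
- **(F2)** $W=R(W)=H_j(W)$ for all $j$. If $Z\subseteq H_j(Z)$ for all $j$, then $Z\subseteq W$.

Fact (F1) follows from $\mathrm{Pre}(Z)\subseteq Z$. The first part of (F2) holds because $\varphi$ ignores finite prefixes and winning strategies stay in $W$. For the second part, the system plays the strategies for $H_1(Z),\dots,H_n(Z)$ in turn.

### C. Decompositions

A *subgame of size $M$* consists of

- a set $Q$ of $M$ values for an auxiliary variable,
- a relation $\delta\subseteq(\Sigma\times Q)^2$,
- any finite list of assumptions $B_i\subseteq\Sigma\times Q$, and a target $F\subseteq\Sigma\times Q$.

Given an arena, the subgame is played on $\Sigma\times Q$. The system picks the next auxiliary value together with its output, and must obey both $\rho^{\rm sys}$ and $\delta$. The winning condition is $\bigwedge_i\Box\Diamond B_i\to\Diamond F$. We denote the winning set by $\mathrm{Win}\subseteq\Sigma\times Q$. The size counts copies of the arena, and the subgames of [1] have size one.

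A *decomposition* of $\varphi$ is a list of subgames whose winning sets determine $W$. That is, any two arenas on $\Sigma$ that give the same set $\mathrm{Win}$ in every subgame have the same $W$. The list may depend on $\Sigma$ and $\varphi$, and the rule for recovering $W$ is arbitrary.

*Problem 1:* Find the least number $P(n,k,M)$ such that every specification with $n$ guarantees and $|G_1|\le k$, over any finite state space, has a decomposition into at most $P(n,k,M)$ subgames of size at most $M$.

## III. DECOMPOSITION FOR ONE SMALL LIVENESS GUARANTEE

### A. Chain Games

The *chain game* of a sequence $D_1,\dots,D_\ell\subseteq\Sigma$ has $Q=[\ell]$, assumptions $A_i\times Q$ and target $D_1\times\{1\}$. The system may always keep the value $q$. It may lower $q>1$ by one when it leaves a state of $D_q$. The *slices* $Z_q=\{s:(s,q)\in\mathrm{Win}\}$ satisfy
$$Z_1=R(D_1),\qquad Z_q=H_{D_q}(Z_{q-1}).\tag{1}$$
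The first equation and the inclusion $\supseteq$ in the second are immediate. For the converse, note that $Z_q\subseteq R(Z_{q-1})=Z_{q-1}$. Hence a winning strategy lowers $q$ only at states of $D_q\cap\mathrm{Pre}(Z_{q-1})$.

### B. Choosing the Chains

A family $\mathcal C$ of subsets of $G_1$ is a *$t$-cover* if every $T\subseteq G_1$ has a superset in $\mathcal C$ with at most $t$ additional elements. This is an asymmetric covering code [9]. A set of words $\mathcal D\subseteq[d]^b$ is *$t$-complete* if every sequence in $[d]^{t+1}$ is a subsequence of one of its words. This is a deletion-covering code [10].

Divide the guarantees into $d$ groups, possibly empty, of at most $\lceil n/d\rceil$ each. For $C\in\mathcal C$ and $w\in\mathcal D$, form the chain game whose sequence has $b$ *blocks*. The $i$th block is $C$ followed by the guarantees of group $w_i$.

Call a set $Z$ *certified* if, for every $j\in[n]$, one of these games has an index $q>1$ with $D_q=G_j$ and $Z_{q-1}=Z_q=Z$.

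*Lemma 1:* If $\mathcal C$ is a $t$-cover and $\mathcal D$ is $t$-complete, then $W$ is the largest certified set. Hence there is a decomposition into $|\mathcal C||\mathcal D|$ subgames of size at most $b(\lceil n/d\rceil+1)$.

The proof is in Appendix I. The subgames also supply a controller. The game that certifies $j$ has a strategy that leads from $W$ through $G_j$ back to $W$, unless the environment fails its assumptions. These $n$ strategies are joined with a counter, as in [1].

## IV. GAMES THAT RESIST DECOMPOSITION

### A. Offer Games

Fix a finite set $\Gamma$ of *goal states*, a finite set of *hubs*, and a hub $h(g)$ for each $g\in\Gamma$. An *offer system* $\mathcal F$ gives each hub $h$ a family $\mathcal F_h$ of nonempty subsets of $\Gamma$. In the *offer game*, the system at $g$ either avoids $\Gamma$ forever or names an offer $S\in\mathcal F_{h(g)}$. In the second case the environment picks the next goal state from $S$. Write $\eta(h,X)$ for the statement that some offer of $h$ is contained in $X$.

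The next lemma implements offer games so that the assumptions and constraints of a subgame are of little use to it.

*Lemma 2:* For all $p$ and $M$ there is a finite state space $\Sigma\supseteq\Gamma$ with the following property. Given $p$ subgames of size at most $M$, one can assign an arena to every offer system $\mathcal F$ so that:

1) Observed at the goal states, the arena is the offer game of $\mathcal F$.
2) Each subgame has a set $E\subseteq\Gamma\times Q$ and a relation $\rightsquigarrow$, both independent of $\mathcal F$, such that $\mathrm{Win}$ is determined by the least solution $(X_q)_{q\in Q}$ of
$$X_q=\{g:(g,q)\in E,\ \text{or }(g,q)\rightsquigarrow q'\text{ and }\eta(h(g),X_{q'})\text{ for some }q'\}\tag{2}$$
together with the truth values $\eta(h,X_q)$.

The proof is in Appendix II.

### B. The Hard Family

Let $\Gamma=\{g_{j,x}:j\in[n],\,x\in[k]\}$ and $h(g_{j,x})=x$. We call $x$ the *column* of $g_{j,x}$. The only assumption is $\mathtt{True}$, and the guarantees are the rows $G_j=\{g_{j,x}:x\in[k]\}$.

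A *labelling* is a map $\lambda:[k-1]\to\{0,\dots,n\}$. A column $x<k$ is *good* if $\lambda(x)=0$ and *bad* otherwise. The offer system $\mathcal F^\lambda$ has the following offers.

- Every hub $x$ has the offers $\{g_{j,y}\}$ for all $j$ and all bad $y<x$.
- A hub $x<k$ also has the offers $\{g_{j,x}\}$ for $j\ne\lambda(x)$.
- Hub $k$ also has the offers $S_j=\{g_{j,k}\}\cup\{g_{1,y}:y\text{ good}\}$ for $j\in[n]$.

Let $\mathcal F^{\lambda,j}$ be obtained by deleting the single offer $S_j$.

*Claim 3:* The state $g_{1,k}$ is winning for $\mathcal F^\lambda$ and losing for every $\mathcal F^{\lambda,j}$.

For a subgame, call $q\in Q$ *exact for $\lambda$* if, in the solution of (2) for $\mathcal F^\lambda$, the set $X_q$ meets every good column and no bad column.

*Claim 4:* If the $p$ subgames together have fewer than $n$ exact values for $\lambda$, then there is a $j$ such that $\mathcal F^\lambda$ and $\mathcal F^{\lambda,j}$ give the same winning set in every subgame.

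Put $\kappa=\lfloor(k-1)/2\rfloor$ and
$$\Lambda=\sum_{t=0}^{k-1}\binom{\kappa+t}{t}\binom{M-1}{t}n^{-t}.\tag{3}$$
Give a labelling with $a$ bad columns the *weight* $n^{-a}$.

*Lemma 5:* Fix a subgame of size at most $M$ and a value $q^*$. The labellings with at most $\kappa$ good columns for which $q^*$ is exact have total weight at most $\Lambda$.

These three statements are proved in Appendix III.

## V. DISCUSSION

Both bounds rest on the same picture. To confirm that the system wins, a subgame has to isolate the winning part of a guarantee. A singleton has one nonempty candidate for this part, while a set of $k$ states has $2^k-1$. A subgame can start from a guess that is too large and discard losing states, but a state is exposed only by testing the right guarantee at the right time.

Informally, a typical guess can be shrunk by $t$ states in about $(k/2)^t/t!$ ways. A sequence of $M$ tests contains the $t$ required ones in order with probability about $(M/n)^t/t!$. The product peaks at about $\exp\sqrt{2kM/n}$. This is the number of candidates that one subgame can serve, and Lemma 5 shows that no subgame does substantially better.

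The lower bound concerns independent subgames, and is not a bound on the running time of arbitrary algorithms. If later games may depend on earlier answers, then $k+1$ rounds of $n$ games of size two suffice, by computing the sets $T_i$ of Appendix I from $T_0=G_1$. The bound is also a worst case over state spaces. Because a subgame may single out individual states, Lemma 2 uses a very large $\Sigma$. In each hard arena, however, only $O(k(n+M))$ states are reachable from $g_{1,k}$.

## VI. RESULTS

*Theorem 6:* There is an absolute constant $c$ such that, for all $n,k,M\ge1$,
$$P(n,k,cM)\ \le\ \max\Big\{1,\ \frac{n2^k}{4M\Lambda}\Big\}\ \le\ P(n,k,M).\tag{4}$$
In particular,
$$P(n,k,M)\ \ge\ \frac{n2^k}{4M}\exp\Big(-\sqrt{2kM/n}-M/n\Big).\tag{5}$$
For $k=1$ we have $P(n,1,M)\ge n/M$. The lower bounds hold even when the only assumption is $\mathtt{True}$ and every guarantee has exactly $k$ states.

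Thus, for every number of processors, (4) gives the optimal subgame size up to a constant factor. For singletons, at most one of the $n+1$ size-one games of [1] can be saved.

*Theorem 7:* Let $z=\sqrt{2kM/n}$. If $k\to\infty$ with $\ln k=o(z)$ and $z=o(\min(k,M))$, then
$$P(n,k,M)=2^k e^{-(1+o(1))z}.$$

For example, this applies when $n=k$ and $M=\lceil k^\beta\rceil$ for a fixed $0<\beta<2$. Theorems 6 and 7 are proved in Appendix IV.

*Corollary 8:*

1) $P(n,k,(k+1)(n+1))=1$.
2) If $M\le nk/8$, then $P(n,k,M)\ge(2/k)\,1.07^k$.
3) If $2\le M\le n/k$, then $n2^k/(45M)\le P(n,k,M)\le3n2^k/M$.

*Proof:* The lower bounds follow from (5). For 1), which is a version of the familiar counter construction, use Lemma 1 with $\mathcal C=\{G_1\}$, $t=k$, $d=1$ and $b=k+1$. For the upper bound in 3), use all subsets of $G_1$, with $t=0$, $b=1$ and $d=\lceil n/(M-1)\rceil$. ∎

The case of one singleton guarantee turns on a single bit. The expectation in [1] is correct for subgames of size one and fails for size two.

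*Theorem 9:* Every specification with at least one singleton guarantee has a decomposition into $n+1$ subgames of size two. On the other hand, for every $K$ there is a specification with two guarantees, of sizes $1$ and $K$, that needs at least $2^K-1$ subgames of size one.

The proof is in Appendix V.

These results also limit the conversion of guarantees into singletons by auxiliary variables. Suppose that every specification in Problem 1 could be replaced by one on $\Sigma\times Q$, with $|Q|\le M$, a constraint $\delta$, any assumptions and at most $n'$ singleton guarantees, whose winning set determines $W$ for all arenas. Theorem 9 then gives $P(n,k,2M)\le n'+1$. Hence $M>nk/16$, or $n'\ge(2/k)1.07^k-1$.

## VII. CONCLUSION

We determined, up to a constant factor in their size, how many independent reachability games are needed for a GR(1) specification with a guarantee of $k$ states, when the games are chosen without the transition rules. With one auxiliary bit, the decomposition of [1] extends to all specifications with one small guarantee. Its cost doubles with each additional state of that guarantee. The dependence on $k$ remains exponential until each subgame is, up to a constant factor, as large as one game that solves the whole problem.

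Our lower bound does not cover auxiliary variables controlled by the environment, or a small number of adaptive rounds. We leave both open.

## APPENDIX I
## PROOF OF LEMMA 1

*Proof:* By (1) and (F2), every certified set lies in $W$. It remains to show that $W$ is certified.

Let $T^*=G_1\cap W$. Since $W=H_1(W)$ and $\mathrm{Pre}(W)\subseteq W$, we have $R(T^*)=W$, and $H_C(W)=W$ for every $C\supseteq T^*$. Choose $C\in\mathcal C$ with $C\supseteq T^*$ and $|C\setminus T^*|\le t$. By (F1), (F2) and monotonicity, the slices of each chain game built from $C$ decrease and contain $W$.

Put $T_0=C$ and, for $i\in[t]$,
$$T_i=T_{i-1}\cap H_{j_i}(R(T_{i-1})),$$
where $j_i$ is chosen so that $T_i\ne T_{i-1}$ whenever possible. Every $T_i$ contains $T^*$. If no choice of $j_i$ gives a decrease, then $R(T_{i-1})\subseteq H_j(R(T_{i-1}))$ for all $j$, and (F2) gives $T_{i-1}=T^*$. Therefore $T_t=T^*$.

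Fix $j\in[n]$. Some $w\in\mathcal D$ contains the groups of $j_1,\dots,j_t,j$ as a subsequence. Mark the corresponding $t+1$ blocks of the chain game of $(C,w)$. We claim that the first slice of the $i$th marked block lies in $R(T_{i-1})$.

This holds for $i=1$ because $Z_1=R(C)$. Suppose it holds for $1,\dots,i$, where $i\le t$. From the end of the $i$th marked block on, every slice $Z$ lies in $H_{j_l}(R(T_{l-1}))$ for all $l\le i$, so $C\cap Z\subseteq T_i$. The first slice of the next marked block is $H_C(Z)$ for such a $Z$. By (F1) it lies in $R(T_i)$.

All slices of the last marked block therefore equal $R(T^*)=W$. In this block $G_j$ occurs after the first position, as required. ∎

## APPENDIX II
## PROOF OF LEMMA 2

*Proof:* Give the goal states distinct inputs. Let $\Sigma$ also contain a large number of *blank* states that share one further input. We may assume $Q\subseteq[M]$ in every subgame.

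*a) Choosing states:* Colour each ordered pair $(v,u)$ of blank states by the list, over all subgames, of the sets $\{(q,q'):((v,q),(u,q'))\in\delta\}$. There are at most $2^{pM^2}$ colours. By the bipartite Ramsey theorem there are disjoint sets $U,V$ of blank states, each with $M+1$ states per hub, such that $V\times U$ has one colour.

Classify each remaining blank state $e$ by the values $q$ with $(e,q)\in F$ and by the $\delta$-steps between $e$ and $\Gamma\cup U$, in all subgames. Take a class with at least $2^{|\Gamma|}$ members. From it choose distinct *offer states* $e_S$, one for each nonempty $S\subseteq\Gamma$. The number of blank states needed for these choices depends only on $p$, $M$, $|\Gamma|$ and the number of hubs.

*b) The arena:* Each hub has its own *line* $u_0,v_0,\dots,u_M,v_M$, with $u_i\in U$ and $v_i\in V$. The moves are:

- from $g$ to the state $u_0$ of the line of $h(g)$;
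- from $u_i$ to $v_i$, and from $v_i$ to any $u_l$ with $l\le\min(i+1,M)$;
- from the state $u_M$ of hub $h$ to $e_S$, for $S\in\mathcal F_h$;
- from $e_S$ to any $g\in S$.

Moves of the first three kinds use the common blank input, so the system chooses among them. At $e_S$ the environment chooses the input of a state in $S$, and the output is forced. Every other state only loops to itself, so its status in a subgame does not depend on $\mathcal F$, and we disregard it. Property 1) is clear.

*c) Removing the assumptions:* Fix a subgame. Let $F'$ consist of $F$ and the positions from which some infinite path obeys $\delta$, stays in one line and avoids some assumption. This set does not depend on $\mathcal F$. We claim that $\mathrm{Win}$ is the set of positions from which the system can force a visit to $F'$. These positions are winning, since the system controls all moves in a line.

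From any other position the environment can avoid $F'$. If the resulting play is finite, the system is stuck and loses. Suppose the play is infinite and eventually avoids an assumption $B$. It cannot end up in one line, since it avoids $F'$. So it crosses a whole line while avoiding $B$.

Consider the first visits to $u_0,\dots,u_M$ during this crossing. Two of them, at $u_i$ and $u_l$ with $i<l$, carry the same value $q$. The later one is entered from $v_{l-1}$. The arena also has a move from $v_{l-1}$ to $u_i$, and the two pairs have the same colour. Hence this step can be redirected to $(u_i,q)$. That closes a cycle in the line which avoids $B$, so $(u_i,q)\in F'$, a contradiction. Thus an infinite play meets all assumptions and misses $F$, and the claim follows.

*d) The equations:* Let $X_q=\{g:(e_{\{g\}},q)\in\mathrm{Win}\}$. All offer states belong to one class, so $(e_S,q)\in\mathrm{Win}$ if and only if $S\subseteq X_q$.

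Put $(g,q)\in E$ if some path starting at $(e_{\{g\}},q)$ meets $F'$ before entering a further offer state. Put $(g,q)\rightsquigarrow q'$ if some path from $(e_{\{g\}},q)$ runs through $g$ and its line to a position at $u_M$ from which $\delta$ permits a step to an offer state with value $q'$. Neither definition depends on $\mathcal F$ or on which offer state is entered.

The environment has no choices between offer states, so the sets $X_q$ solve (2). They form the least solution, by induction on the number of steps needed to force a visit to $F'$. Here we use that $(e_{\{g\}},q)$ needs no more steps than $(e_S,q)$ when $g\in S$.

Finally, a position at a goal state with hub $h$, or in the line of $h$, is winning exactly when it has a path to $F'$ before the next offer state, or a path to $u_M$ from which $\delta$ permits an exit with a value $q'$ satisfying $\eta(h,X_{q'})$. This proves 2). ∎

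## APPENDIX III
## PROOFS OF CLAIMS 3 AND 4 AND LEMMA 5

*Proof of Claim 3:* In $\mathcal F^\lambda$ the system offers $S_1,\dots,S_n$ cyclically. If the environment moves to a good column, the system cycles through that column instead.

In $\mathcal F^{\lambda,j}$ the environment picks the state in column $k$ whenever it can. Then the play never enters a good column, and its column never increases. If it visits $\Gamma$ infinitely often, it settles in column $k$ or in a bad column $x$. From then on it misses $G_j$ or $G_{\lambda(x)}$, respectively. ∎

The offers of hub $x$ use only columns up to $x$. We may therefore solve (2) one column at a time. For $x<k$, column $x$ of the solution depends only on $\lambda(1),\dots,\lambda(x)$.

*Proof of Claim 4:* Deleting $S_j$ does not affect the columns below $k$. Fix those columns at their final values, and compute column $k$ for $\mathcal F^\lambda$ by iterating (2) from the empty sets. For each exact $q$ such that $X_q$ eventually meets column $k$, reserve one index $i$ for which $g_{i,k}$ enters $X_q$ at the earliest stage. Some $j\in[n]$ is reserved in no subgame.

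Suppose $S_j\subseteq X_q$ at some stage. If $X_q$ meets a bad column, it contains a singleton offer of hub $k$ from that column. Otherwise $q$ is exact, and $X_q$ already contains $S_i$ for its reserved index $i\ne j$. So deleting $S_j$ changes $\eta(k,X_q)$ at no stage. The two iterations coincide, and Lemma 2 gives the claim. ∎

*Proof of Lemma 5:* We encode a labelling column by column and record only the choices that are not forced, in the spirit of [12]. Let $\mathcal L$ be the set of labellings in the statement.

*a) Open columns:* Given the labels before $x$, call a value $q$ *dirty* if $X_q$ meets a bad column below $x$, and *clean* otherwise. Then $\eta(x,X_q)$ holds exactly when $q$ is dirty or $g_{j,x}\in X_q$ for some $j\ne\lambda(x)$.

Call $x<k$ *open* if the choice $\lambda(x)=0$ would put a state of column $x$ into $X_{q^*}$. This depends only on the earlier labels. For $\lambda\in\mathcal L$, the value $q^*$ is always clean, and every column that is not open is bad.

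If $x$ is open, there is a sequence $(q_0,j_0),\dots,(q_r,j_r)$ with $q_0=q^*$ such that

- $(g_{j_i,x},q_i)\rightsquigarrow q_{i+1}$ for $i<r$, and
- $(g_{j_r,x},q_r)$ lies in $E$ or is related by $\rightsquigarrow$ to a dirty value.

Fix a shortest such sequence as a function of the earlier labels. Its values $q_i$ are distinct and clean, since otherwise it could be shortened.

*b) Costs:* Let $\lambda\in\mathcal L$, and let $x$ be open and bad. Let $i$ be the largest positive index with $j_i=\lambda(x)$, or $0$ if there is none. Downward induction using (2) gives $g_{j_l,x}\in X_{q_l}$ for $l=r,\dots,i$. Since $q^*$ is exact, $i\ge1$.

Define the *cost* of $x$ to be $r-i+1$. Together with the earlier labels, the cost determines $\lambda(x)=j_i$. Moreover, the $r-i+1$ clean values $q_i,\dots,q_r$ are dirty from the next column on. Since $q^*$ stays clean, the costs add up to at most $M-1$. Give each good column the cost $0$.

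*c) Counting:* The *code* of $\lambda$ is the list of the costs of its open columns, padded at the end so that it has exactly $\kappa$ zeros. There are $\binom{M-1}{t}$ sequences of $t$ positive integers with sum at most $M-1$. So there are at most $\binom{\kappa+t}{t}\binom{M-1}{t}$ codes with $t$ positive entries, and $t\le k-1$.

Draw $\tau\in[n]^{k-1}$ uniformly. Say that $\lambda$ *agrees* with $\tau$ if $\lambda(x)=\tau(x)$ at every column that is not open. If the code of $\lambda$ has $t$ positive entries, its weight is $n^{-t}$ times the probability of agreement. For a fixed code and a fixed $\tau$, at most one $\lambda\in\mathcal L$ with that code agrees with $\tau$, because its labels can be recovered from left to right. Hence the labellings with this code have total weight at most $n^{-t}$. Summing over the codes gives (3). ∎

## APPENDIX IV
## PROOFS OF THEOREMS 6 AND 7

*Proof of Theorem 6:* Write $L=n2^k/(4M\Lambda)$.

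*a) Lower bound:* Given $p$, take the specification of Section IV-B over the state space of Lemma 2. Suppose it has a decomposition into $p$ subgames of size at most $M$. By Claims 3 and 4, every labelling has at least $n$ exact values.

The labellings with a given set of good columns have total weight $1$. So those with at most $\kappa$ good columns have total weight $\sum_{i\le\kappa}\binom{k-1}{i}\ge2^{k-2}$. Lemma 5 now gives $pM\Lambda\ge n2^{k-2}$, that is, $p\ge L$. For $k=1$ the total weight is $1$ and $\Lambda=1$, so $pM\ge n$.

For (5), put $\mu=M/n$. The identity $\binom{\kappa+t}{t}=\sum_i\binom\kappa i\binom ti$ gives
$$\Lambda\le\sum_{t\ge0}\binom{\kappa+t}{t}\frac{\mu^t}{t!}=e^\mu\sum_i\binom\kappa i\frac{\mu^i}{i!}\le e^\mu\sum_i\frac{(\kappa\mu)^i}{(i!)^2}\le e^{\mu+\sqrt{2k\mu}}.\tag{6}$$

*b) Upper bound:* By [9, Corollary 8], there is a constant $\gamma_1\ge1$ such that every set of $\ell\ge1$ elements has a $1$-cover of size at most $\gamma_12^\ell/\ell$. Let $\gamma=2\gamma_1$. For $1\le t\le k$, split a $k$-element set into $t$ parts of size at least $k/(2t)$, and take the product of their $1$-covers. This is a $t$-cover of size at most $2^k(\gamma t/k)^t$. Restricting it handles the case $|G_1|<k$.

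With $\mathcal D=[d]^{t+1}$, Lemma 1 gives, for all $0\le t\le k$ and $d\ge1$, a decomposition into
$$\text{at most } d\,2^k(\gamma dt/k)^t\ \text{ subgames of size at most }\ (t+1)(n/d+2).\tag{7}$$
For $t=0$ the power is read as $1$.

Let $y=\sqrt{kM/n}$. If $y\ge k/(81\gamma)$, then $nk=O(M)$, and the single game of Corollary 8, part 1), suffices. Assume therefore that $y<k/(81\gamma)$. Then $\mu=y^2/k\le y$, so $\Lambda\le e^{3y}$ by (6). Put $r=k/(nM)=(y/M)^2$.

Case 1: $y\le1$. Here $n/M=k/y^2>81$. Take $t=0$ and $d=\lfloor n/(81M)\rfloor$. Since $4e^3<81$, the number in (7) is at most $L$. The size is at most $162M+2$.

Case 2: $y>1$ and $r\le32e\gamma^2$. Take $t=\lceil6y\rceil\le7y$ and $d=\lfloor k/(e\gamma t)\rfloor\ge1$. The number of subgames is at most
$$k2^ke^{-6y}\le\frac{k2^k}{4y^2e^{3y}}\le L.$$
The size is $O(y^2n/k+y)$. This is $O(M)$, because $y^2n/k=M$ and $y=M\sqrt r$.

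Case 3: $r>32e\gamma^2$. The nonzero terms of (3) have $t<M$ and satisfy
$$\binom{\kappa+t}{t}n^{-t}\le\frac{(2rM)^t}{t!}\le(2er)^M.$$
Hence $4M\Lambda\le4M\,2^{M-1}(2er)^M\le(8er)^M$. Take $d=n$ and $t=2M\le k$. The number of subgames is at most $n2^k(2\gamma/r)^{2M}\le n2^k(8er)^{-M}\le L$. The size is at most $3(2M+1)$. ∎

*Proof of Theorem 7:* We have $M/n=z^2/(2k)=o(z)$. Also $M/n$ eventually lies between $1/k$ and $k$, and every fixed power of $k$ is $e^{o(z)}$. The lower bound thus follows from (5). For the upper bound, let $t=\lfloor z/2\rfloor$ and choose both codes at random.

*a) The cover:* We use the sampling method of [9]. For $t\le\ell\le k$, include each set that misses $\ell-t$ elements independently with probability $\min\{1,k/\binom\ell t\}$. The full set is always included, and it covers the sets that miss fewer than $t$ elements. A set that misses $\ell\ge t$ elements has $\binom\ell t$ supersets with $t$ more elements, so it stays uncovered with probability at most $e^{-k}$. Add all uncovered sets. The expected size of the result is at most
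$$1+k\sum_{\ell=t}^k\frac{\binom k{\ell-t}}{\binom\ell t}=1+k\sum_{\ell=t}^k\frac{\binom{k+t}\ell}{\binom{k+t}t}\le(k+1)\,2^k\,t!\,(2/k)^t .$$
Fix a $t$-cover $\mathcal C$ of at most this size.

*b) The words:* Let $b=\lfloor z\min(k,\sqrt{M/z})\rfloor$, so that $t=o(b)$ and $b=o(M)$. Let $d=\lceil nb/(M-2b)\rceil$. Then $b(\lceil n/d\rceil+1)\le M$. Since $nb/M=2kb/z^2\to\infty$, we have $b/d=(1+o(1))M/n$. Also $d=O(k^2)$.

Match a fixed sequence in $[d]^{t+1}$ greedily against a uniform word in $[d]^b$. Each letter matches with probability $1/d$. So the sequence is a subsequence with probability at least
$$\pi=\binom b{t+1}d^{-(t+1)}(1-1/d)^b=e^{o(z)}\frac{(M/n)^t}{t!}.$$
By the union bound there is a $t$-complete set $\mathcal D$ of at most $\lceil((t+1)\ln d+1)/\pi\rceil$ words.

Lemma 1 and Stirling's formula now give
$$P(n,k,M)\le|\mathcal C||\mathcal D|\le2^ke^{o(z)}(t!)^2(2/z)^{2t}=2^ke^{-z+o(z)}.\qquad∎$$

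## APPENDIX V
## PROOF OF THEOREM 9

*Proof:* Let $|G_1|=1$. Apply Lemma 1 with $\mathcal C=\{\emptyset,G_1\}$, $t=0$, $b=1$ and $d=n$. In each of the $n$ games with $C=\emptyset$, both slices equal $R(\emptyset)$, so one of them is enough. This leaves $n+1$ games of size two.

For the lower bound, let $\Gamma$ be the disjoint union of $G_1=\{g\}$ and a set $G_2$ of $K$ states. The only assumption is $\mathtt{True}$, and each goal state is its own hub. Take the state space of Lemma 2 for $p=2^K$ and $M=1$, and any list of fewer than $2^K-1$ subgames of size one.

For nonempty $T\subseteq G_2$, define an offer system $\mathcal F^T$. Each hub in $T$ has the single offer $\{g\}$. The hubs in $G_2\setminus T$ have no offers. Hub $g$ has the offers $\{g'\}$ for all $g'\in\Gamma\setminus T$. In $\mathcal F^T$ the state $g$ is losing, since the play cannot return after its first visit to $G_2$. It becomes winning when the offer $T$ is added at hub $g$.

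Fix a subgame and omit its single auxiliary value from the notation. Let $X$ be the least solution of (2) for $\mathcal F^T$. If the added offer leaves $\eta(g,X)$ unchanged, then $X$ remains the least solution, and $\mathrm{Win}$ is unchanged. Otherwise $X$ contains $T$ and no old offer of $g$, so $X=T$. Then $g\notin X$, so $\eta(h,X)$ fails at every hub $h\in G_2$. Equation (2) now gives $T=E\cap G_2$.

Each subgame thus notices the added offer for at most one of the $2^K-1$ sets $T$. For some $T$ no subgame notices it, so the list is not a decomposition. ∎
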